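# Replica symmetry in linear-rank matrix inference: freeness over the data and the spectrum of the overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the joint structure of posterior samples (replicas) in Bayes-optimal denoising of a real symmetric $N\times N$ matrix in Gaussian noise. This setting contains symmetric dictionary learning at linear rank. For *every* prior of bounded operator norm, and for all signal-to-noise ratios in a bounded range outside a set of vanishing measure, the replicas are asymptotically free with amalgamation over the algebra generated by the data and by posterior averages. No invariance, independence of entries or concentration is assumed. For rotationally invariant priors with a limiting spectrum we identify the joint limit at every signal-to-noise ratio. When the optimal shrinkage function is smooth, the free cumulants of this limit are its divided differences. This gives closed equations for the singular value law of the overlap matrix, the order parameter proposed by Barbier and Macris. We also show, for signals whose Frobenius norm concentrates, that their spectral replica formula is exact at all large signal-to-noise ratios only if the mutual information is $o(N^2)$. The main tool is a criterion for freeness which asks only that each matrix cannot be predicted from $O(N)$ nats of information. The order $N$ is optimal.

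## I. INTRODUCTION

Let $S$ be a real symmetric $N\times N$ matrix, drawn from a known prior and observed through

$$Y=\sqrt\lambda\,S+Z, \tag{1}$$

where $Z$ belongs to the Gaussian orthogonal ensemble (GOE). Symmetric dictionary learning at linear rank is the case $S=XX^\top/N$, with $X\in\mathbb R^{N\times M}$ and $M/N\to\alpha>0$.

Independent samples $X^1,X^2,\dots$ from the posterior are called replicas. Their overlaps are the $M\times M$ matrices $Q^{ab}=(X^a)^\top X^b/N$. Traces of closed chains of overlaps are mixed moments of the matrices $S^a=X^a(X^a)^\top/N$:

$$\operatorname{Tr}(Q^{12}Q^{21})^k=\operatorname{Tr}(S^1S^2)^k,\qquad \operatorname{Tr}Q^{12}Q^{23}Q^{31}=\operatorname{Tr}S^1S^2S^3. \tag{2}$$

We ask two questions: *what does replica symmetry mean when the overlap is a large matrix?* and *what is the law of its singular values?*

At finite rank the first question is settled. After a negligible perturbation, overlaps and multi-overlaps concentrate in Bayes-optimal inference under very general conditions [2, 3]. Much of the rigorous low-rank theory rests on this fact.

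At linear rank there have been several competing assumptions. The overlap is reduced to a number in [4], and to a replica-independent symmetric matrix in [5]. Barbier and Macris [1] argued that only its singular value distribution should be self-averaging. They postulated that these distributions decouple over pairs of replicas, and deduced a formula for the mutual information which they conjectured to be exact.

For rotationally invariant priors, the mutual information and the optimal denoiser are now known [1, 6–8]. For priors with independent entries, universality and its breakdown are studied in [9, 10]. These works concern the mutual information and the posterior mean, which fix only the case $k=1$ of (2). To our knowledge the law of the overlap was unknown even for Gaussian $X$.

We show that the correct decoupling is between single replicas, and that it is a noncommutative one. All the following statements are proved. In the first three, the prior has bounded operator norm.

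1. For every prior and most $\lambda$, the replicas are asymptotically *free with amalgamation over the data* (Theorem 2). Each quantity in (2), divided by $N$, then concentrates under the posterior, around a universal expression in one-replica averages.
2. Suppose that the spectrum of $S$ converges and that the prior is rotationally invariant. Then, for every $\lambda>0$, the replicas converge to an amalgamated free product over the functions of $Y$ (Theorem 3). Invariance can be replaced by the requirement that the prior and its randomly rotated version have the same mutual information, up to $o(N^2)$, at some larger $\lambda$.
3. If moreover the shrinkage function of [8] is smooth, its divided differences are the free cumulants of the limit, and the overlap spectrum solves explicit equations (Theorem 4).
4. If $N^{-1}\operatorname{Tr}S^2$ converges to a constant in $L^1$, the spectral replica formula cannot be exact at all large $\lambda$ unless the mutual information is $o(N^2)$ (Theorem 5).

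An arbitrary posterior has no symmetry, and it may consist of exponentially many separated clusters. The usual sources of asymptotic freeness are therefore absent. We create a symmetry by letting the replicas pass a Gaussian vector back and forth. Two independent runs of this exchange can be rotated into each other, whatever the matrices are. This leads to a general criterion for freeness (Theorem 1).

*Organization:* Section II proves the criterion. Section III treats arbitrary priors, and Section IV computes the limit and the overlap spectrum. Section V examines the spectral replica formula. Section VI discusses earlier work and the origin of the ideas we use.

*Notations:* We write $\operatorname{tr}=N^{-1}\operatorname{Tr}$, and $|\cdot|$ for the Euclidean or Frobenius norm. For a random matrix or vector, $\|A\|^2=\mathbb E|A|^2/N$. A contraction is a real matrix with $\|A\|_{\rm op}\le1$. The GOE has density proportional to $\exp(-\frac N4\operatorname{Tr}Z^2)$. Mutual information $I$ and relative entropy $D$ are in nats. Constants $C$ do not depend on $N$.

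Algebras are *free over* a common subalgebra, with conditional expectation $E$ onto it, if $E[w_1\cdots w_k]=0$ whenever $Ew_j=0$ for all $j$ and neighbouring factors come from different algebras [11]. This rule determines all mixed moments.

We repeatedly use the following consequence of the Donsker–Varadhan inequality. If a random vector $G$ satisfies $\mathbb E_\mu e^{A\cdot G}\le e^{\sigma^2|A|^2/2}$ for all $A$, then for every law $\nu$,

$$|\mathbb E_\nu G|^2\le2\sigma^2D(\nu\|\mu). \tag{3}$$

## II. FREENESS FROM UNPREDICTABILITY

### A. The model

Let $X^1,X^2,\dots$ be random elements, called players, which are conditionally independent given a $\sigma$-field $\mathcal Y$. Fix indices $a_1,\dots,a_k$ with $a_j\ne a_{j+1}$. Let $F_j$ be an $N\times N$ contraction determined by $(\mathcal Y,X^{a_j})$. We study the alternating product

$$w=F_k\cdots F_1 .$$

Define the *predictability* of a random matrix $F$ by

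$$\theta_K(F\mid\mathcal Y)=\sup\big\{\|\mathbb E[F\mid\mathcal Y,W]\|:\ I(F;W\mid\mathcal Y)\le KN\big\}.$$

Here $W$ is arbitrary side information. Only the joint law of $(F,\mathcal Y,W)$ matters, so we may take $W$ to be generated from $(F,\mathcal Y)$ with fresh randomness. Small predictability means that $F$ is almost centred, and stays so when $KN$ nats are revealed.

### B. Gaussian probes

A mixture of Gaussian vectors becomes almost Gaussian after a number of samples that does not depend on the dimension.

**Lemma 1.** *Let $\Sigma$ be a random $n\times n$ covariance matrix with $0<c\le\Sigma\le c'$. Given $(\Sigma,\mathcal Y)$, let $T,T_1,T_2,\dots$ be i.i.d. $\mathcal N(0,\Sigma)$. Put $\mathcal D_\ell=\sigma(\mathcal Y,T_1,\dots,T_\ell)$ and $\Sigma_\ell=\mathbb E[\Sigma\mid\mathcal D_\ell]$. For every integer $K\ge2$ there is a deterministic $\ell\in[K,2K)$ such that*

$$\mathbb E\,D\big({\rm Law}(T\mid\mathcal D_\ell)\,\big\|\,\mathcal N(0,\Sigma_\ell)\big)\le C(c,c')\,n\,\frac{\ln K}{K}. \tag{4}$$

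*Proof.* In this proof $|\cdot|_2=(\mathbb E|\cdot|^2)^{1/2}$. Fix $r>0$, let $z$ be an independent standard Gaussian vector, and set

$$U=T+\sqrt r\,z,\qquad \psi=(\Sigma+r)^{-1}U,\qquad m_\ell(U)=\mathbb E[\psi\mid U,\mathcal D_\ell].$$

The score of $U$ given $\mathcal D_\ell$ is $-m_\ell$. By de Bruijn's identity, the left side of (4) equals $\frac12\int_0^\infty e_\ell(r)\,dr$, where

$$e_\ell(r)=|m_\ell(U)-(\Sigma_\ell+r)^{-1}U|_2^2 .$$

We have $\mathbb E[m_\ell(U)U^\top\mid\mathcal D_\ell]=1$. Hence $(\Sigma_\ell+r)^{-1}U$ is the best approximation of $m_\ell(U)$ of the form $BU$ with $B$ being $\mathcal D_\ell$-measurable. In particular,

$$e_\ell(r)\le|\psi|_2^2-\mathbb E\operatorname{Tr}(\Sigma_\ell+r)^{-1}\le\frac{Cn}{(1+r)^2}. \tag{5}$$

The sequence $m_\ell(U)$ is a martingale in $\ell$. Its increments $\delta_\ell=|m_{\ell+1}(U)-m_\ell(U)|_2$ satisfy $\sum_\ell\delta_\ell^2\le n/(c+r)$. We bound $e_{\ell+1}$ in terms of $\delta_\ell$.

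*Step 1: $m_\ell$ is almost additive.* Build a second pair $(U',\psi')$ from $T_{\ell+1}$ and fresh noise. Since $U'$ is a noisy version of $T_{\ell+1}$,

$$\big|\mathbb E[\psi\mid U,U',\mathcal D_\ell]-m_\ell(U)\big|_2\le\delta_\ell .$$

Put $U^\pm=(U\pm U')/\sqrt2$. Given $(\Sigma,\mathcal D_\ell)$, the pairs $(U,U')$, $(U',U)$ and $(U^+,U^-)$ have the same law. They also generate the same $\sigma$-field. Apply the last bound to each pair, and use $(\Sigma+r)^{-1}U^+=(\psi+\psi')/\sqrt2$. This gives

$$\Big|m_\ell(U^+)-\frac{m_\ell(U)+m_\ell(U')}{\sqrt2}\Big|_2\le(1+\sqrt2)\,\delta_\ell. \tag{6}$$

*Step 2: $m_\ell$ is almost linear given $\Sigma$.* Condition on $(\Sigma,\mathcal D_\ell)$. Expand $m_\ell=\sum_ph_p$ into Hermite components for the law $\mathcal N(0,\Sigma+r)$. The conditional second moment of the vector in (6) is $\sum_pc_p\,\mathbb E|h_p|^2$, with

$$c_0=(\sqrt2-1)^2,\qquad c_p=2-2^{(3-p)/2}\quad(p\ge1).$$

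Every $c_p$ with $p\ne1$ is at least $c_0$. Write $h_1(U)=AU$, where $A$ is a function of $(\Sigma,\mathcal D_\ell)$. Then

$$|m_\ell(U)-AU|_2\le6\delta_\ell .$$

*Step 3: one more sample reveals $A$.* Define $\hat A(T)=r^{-1/2}\,\mathbb E_z[m_\ell(T+\sqrt rz)z^\top]$. It depends only on $T$ and $\mathcal D_\ell$, and

$$\hat A(T)-A=r^{-1/2}\,\mathbb E_z\big[(m_\ell(U)-AU)z^\top\big].$$

Bessel's inequality gives $|\hat A(T)-A|_2\le6\delta_\ell/\sqrt r$. The same bound holds for $B=\hat A(T_{\ell+1})$. This matrix is $\mathcal D_{\ell+1}$-measurable, and is independent of $U$ given $(\Sigma,\mathcal D_\ell)$. Therefore

$$e_{\ell+1}(r)^{1/2}\le|m_{\ell+1}(U)-BU|_2\le\delta_\ell\Big(7+6\sqrt{(c'+r)/r}\Big).$$

It follows that $\sum_{\ell\ge1}e_\ell(r)\le Cn/r$. Together with (5), the average of $e_\ell(r)$ over $\ell\in[K,2K)$ is at most $Cn\min\{(Kr)^{-1},(1+r)^{-2}\}$. Integrating in $r$ proves (4). ∎

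### C. An exchange of probes between the players

Let $z_0,\dots,z_k$ be independent standard Gaussian vectors in $\mathbb R^N$, and set

$$v_0=z_0,\qquad v_j=F_jv_{j-1}+z_j .$$

The transcript $T=(v_0,\dots,v_k)$ equals $(1-\mathbf F)^{-1}z$, where $\mathbf F$ is the nilpotent contraction with blocks $F_j$ just below the diagonal. Given $\mathcal Y$ and the players, $T$ is thus a centred Gaussian vector in dimension $n=(k+1)N$, with $\frac14\le\Sigma\le(k+1)^2$.

Run the exchange $\ell$ times with the same matrices and fresh noise, where $\ell$ is given by Lemma 1. Write $\mathcal D=\mathcal D_\ell$, and let $T$ be one further run. Put

$$\bar F_j=\mathbb E[F_j\mid\mathcal D,v_{<j}],\qquad\text{so that}\qquad\mathbb E[v_j\mid\mathcal D,v_{<j}]=\bar F_jv_{j-1}.$$

We record three facts.

(a) One run carries at most $\frac n2\ln(4(k+1)^2)$ nats about the matrices, and there are at most $2K$ runs. Hence $\|\bar F_j\|\le\theta:=\max_i\theta_{C_kK}(F_i\mid\mathcal Y)$.

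(b) The matrix $\bar F_j$ is determined by $(\mathcal D,v_{<j-1})$. Indeed, the likelihood of all messages is a product of factors $\exp(-\frac12|v_i-F_iv_{i-1}|^2)$, each involving a single player. The players therefore stay independent given the messages. Among the messages $v_{<j}$, the vector $v_{j-1}$ enters only a factor of player $a_{j-1}\ne a_j$. For $j=1$ it enters no such factor.

(c) Let $H_jv_{j-1}+H_j'v_{<j-1}$ be the regression of $v_j$ on $v_{<j}$ under $\mathcal N(0,\Sigma_\ell)$. Its coefficients are $\mathcal D$-measurable. By (4), the chain rule for relative entropy and (3),

$$\|\bar F_jv_{j-1}-H_jv_{j-1}-H'_jv_{<j-1}\|\le\eta:=C_k\sqrt{\ln K/K}. \tag{7}$$

Let $j\ge2$. By (b), the vector in (7) is the sum of $(\bar F_j-H_j)z_{j-1}$ and a remainder. Both the remainder and $\bar F_j-H_j$ are jointly independent of $z_{j-1}$. Hence $\|\bar F_j-H_j\|\le\eta$, and (a) gives $\|H_j\|\le\eta+\theta$. The covariance of $v_{j-1}$ given $\mathcal D$ is at most $k$, so

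$$\|\bar F_jv_{j-1}-H_j'v_{<j-1}\|\le\eta+\sqrt k\,(\eta+\theta).$$

Thus $\bar F_jv_{j-1}$ is close to a function of $(\mathcal D,v_{<j-1})$. It is then at least as close to its conditional expectation given these variables. By (b), that conditional expectation is $\bar F_j\bar F_{j-1}v_{j-2}$. Since $\bar F_j$ is a contraction,

$$\|\bar F_jv_{j-1}\|\le\|\bar F_{j-1}v_{j-2}\|+C_k(\eta+\theta).$$

Also $\|\bar F_1v_0\|=\|\bar F_1\|\le\theta$. By induction, $\|\bar F_kv_{k-1}\|\le C_k(\eta+\theta)$.

Now observe that

$$\mathbb E[w\mid\mathcal D]=\mathbb E[v_kv_0^\top\mid\mathcal D]=\mathbb E[\bar F_kv_{k-1}v_0^\top\mid\mathcal D].$$

Given $\mathcal D$, the vector $v_0$ is standard Gaussian. Bessel's inequality therefore gives $\|\mathbb E[w\mid\mathcal D]\|\le C_k(\eta+\theta)$, and the same bound holds for $\mathbb E[w\mid\mathcal Y]$.

Finally, the average of $v_0\cdot v_k/N$ over the first $\ell$ runs estimates $\operatorname{tr}w$ with mean square error at most $C_k/(\ell N)$. So $\operatorname{tr}w$ is within $C_kK^{-1/2}$ of $\operatorname{tr}\mathbb E[w\mid\mathcal D]$ in $L^2$. We have proved the following.

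**Theorem 1 (Criterion for freeness).** *In the setting of Section II A, for all $N$ and all integers $K\ge2$,*

$$\|\mathbb E[w\mid\mathcal Y]\|+\big(\mathbb E|\operatorname{tr}w|^2\big)^{1/2}\le C_k\Big(\max_j\theta_{C_kK}(F_j\mid\mathcal Y)+\sqrt{\frac{\ln K}K}\,\Big), \tag{8}$$

*where $C_k$ depends only on $k$.*

*Remark 1:* The budget of order $N$ cannot be lowered. Let $\Delta,\Delta'$ be independent diagonal matrices of uniform signs. By (3), $\theta_K(\Delta)^2\le2K$, so $o(N)$ nats predict nothing. Yet $\Delta\Delta'\Delta\Delta'=1$.

*Remark 2:* Every law can be brought under Theorem 1 by revealing $O(N)$ nats. Let $f_1(X),\dots,f_k(X)$ be contractions, and start from a trivial $W$. As long as some $f_j-\mathbb E[f_j\mid W]$ has $\theta_{C_kK}(\,\cdot\mid W)>\varepsilon$, append to $W$ side information that witnesses this. Each step raises $\sum_j\|\mathbb E[f_j\mid W]\|^2\le k$ by at least $\varepsilon^2$. The procedure stops with $I(X;W)\le C_kKNk/\varepsilon^2$. For copies of $X$ that are independent given $W$, the alternating products of the centred $f_j$ then satisfy (8) with right side $C_k(\varepsilon+\sqrt{\ln K/K})$.

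## III. DENOISING OF AN ARBITRARY SYMMETRIC MATRIX

### A. The model

For each $N$, let $S$ be a random symmetric matrix with $\|S\|_{\rm op}\le L$. Let $\mathcal Y_0$ be any additional data, possibly none. Their joint law is arbitrary.

We realize (1) for all $\lambda$ at once as $Y_\lambda=\sqrt\lambda S+B_\lambda/\sqrt\lambda$, where $B$ is an independent matrix Brownian motion and $B_1$ is GOE. Let $\mathcal Y_\lambda$ be generated by $\mathcal Y_0$ and $(Y_t)_{t\le\lambda}$, and write $\langle\cdot\rangle=\mathbb E[\,\cdot\mid\mathcal Y_\lambda]$. The posterior depends only on $(\mathcal Y_0,Y_\lambda)$.

An *observable* is a fixed finite expression, built by linear combinations, products and brackets $\langle\cdot\rangle$ from the following matrices:

- the signal $S$;
- $\chi(Y_\lambda)$, for bounded Lipschitz functions $\chi$;
- $\mathcal Y_0$-measurable matrices, in particular deterministic ones, that do not depend on $\lambda$ and have uniformly bounded operator norm.

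An example is $S\,\langle S\chi(Y_\lambda)S\rangle\,S$. Every observable $F$ is a polynomial in $S$ with bounded $\mathcal Y_\lambda$-measurable matrix coefficients. We write $F^a$ for this polynomial evaluated at the replica $S^a$.

The norm bound is a mild restriction. If $\mathbb P(\|S\|_{\rm op}>L)\to0$, conditioning the prior on $\|S\|_{\rm op}\le L$ changes the joint law of the data and finitely many replicas by $o(1)$ in total variation. This covers $S=XX^\top/N$ with i.i.d. centred sub-Gaussian entries.

### B. Trading side information for signal-to-noise ratio

We first show that $o(N^2)$ nats of arbitrary side information are worth no more than a few weak Gaussian observations.

Let $F$ be a polynomial of degree at most $m$ in $S$, with boundedly many terms and bounded $\mathcal Y$-measurable coefficients. Let $W$ be side information. For $\delta>0$ put

$$\hat S_i=S+\zeta_i,\qquad\zeta_i=\sqrt{m/\delta}\,Z_i,\qquad\mathcal Y'=\sigma(\mathcal Y,\hat S_1,\dots,\hat S_m),$$

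where the $Z_i$ are independent GOE matrices, independent of $(S,\mathcal Y,W)$. The new observations have total signal-to-noise ratio $\delta$.

**Lemma 2.** *Suppose $I(W;\mathcal Y'\mid\mathcal Y)\le J$. Draw $W'$ from the law of $W$ given $\mathcal Y'$, independently of $S$ given $\mathcal Y'$. Then $I(S;W'\mid\mathcal Y)\le J$, and*

$$\|\mathbb E[F\mid\mathcal Y,W]\|^2\le\|\mathbb E[F\mid\mathcal Y,W']\|^2+C_\delta\frac{\sqrt J}N\le\|\mathbb E[F\mid\mathcal Y']\|^2+C_\delta\frac{\sqrt J}N .$$

*Proof.* By construction,

$$I(S,\zeta_1,\dots,\zeta_m;W'\mid\mathcal Y)=I(\mathcal Y';W'\mid\mathcal Y)\le J. \tag{9}$$

In each monomial of $F$, replace the $i$-th occurrence of $S$ by $\hat S_i$. The result $\hat F$ is $\mathcal Y'$-measurable, and $\mathbb E[\hat F\mid S,\mathcal Y,W]=F$.

Let $A=\mathbb E[F\mid\mathcal Y,W]$, and let $A'$ be the same function evaluated at $(\mathcal Y,W')$. The pairs $(\mathcal Y',W)$ and $(\mathcal Y',W')$ have the same law, so

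$$\|A\|^2=\mathbb E\operatorname{tr}A^\top\hat F=\mathbb E\operatorname{tr}A'^\top\hat F\le\|A\|\,\|\mathbb E[F\mid\mathcal Y,W']\|+\mathbb E\operatorname{tr}A'^\top(\hat F-F).$$

By telescoping, $\hat F-F$ is a finite sum of terms $P\zeta_iP'$. Here $P,P'$ are functions of $(\mathcal Y,S,\zeta_{<i})$, with $\|P\|\le C_\delta$ and $\|P'\|_{\rm op}\le C$. Inside the last expectation we may replace $\zeta_i$ by

$$\bar\zeta_i=\mathbb E[\zeta_i\mid\mathcal Y,S,\zeta_{<i},W'].$$

By (9) and (3), $\|\bar\zeta_i\|^2\le C_\delta J/N^2$. As $\|A'\|_{\rm op}\le C$, that expectation is at most $C_\delta\sqrt J/N$. This gives the first inequality. The second holds because $W'$ and $F$ are independent given $\mathcal Y'$. ∎

Next we show that, for most $\lambda$, a small increase of $\lambda$ teaches little about any observable.

**Lemma 3.** *For every observable $F_\lambda$ and every $\Lambda<\infty$,*

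$$\lim_{\delta\to0}\ \sup_N\int_0^\Lambda\big\|\mathbb E[F_\lambda\mid\mathcal Y_{\lambda+\delta}]-\langle F_\lambda\rangle\big\|^2\,d\lambda=0 .$$

*Proof.* Call a uniformly bounded matrix process $F_\lambda$ *regular* if the following holds for every $\varepsilon>0$. There is a process $\tilde F_\lambda$, constant on each of $p$ deterministic intervals covering $[0,\Lambda]$, such that $p$ does not depend on $N$ and $\int\|F_\lambda-\tilde F_\lambda\|^2d\lambda\le\varepsilon^2$. By projecting onto an operator norm ball, we may give $\tilde F$ the same bound as $F$. Sums and products of regular processes are therefore regular.

Processes that do not depend on $\lambda$ are regular. So is $\chi(Y_\lambda)$, because $\chi$ is bounded and Lipschitz for the Frobenius norm, and $Y_\lambda$ is $\|\cdot\|$-equicontinuous away from $\lambda=0$.

For a fixed bounded random matrix $G$, the function $\varphi(\lambda)=\|\mathbb E[G\mid\mathcal Y_\lambda]\|^2$ is bounded and nondecreasing. For $\lambda'\ge\lambda$,

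$$\|\mathbb E[G\mid\mathcal Y_{\lambda'}]-\mathbb E[G\mid\mathcal Y_\lambda]\|^2=\varphi(\lambda')-\varphi(\lambda). \tag{10}$$

Cutting $[0,\Lambda]$ according to the integer part of $\varphi/\varepsilon^2$ shows that $\mathbb E[G\mid\mathcal Y_\lambda]$ is regular. Apply this to the $p$ values of $\tilde F$. Since conditional expectation contracts $\|\cdot\|$, brackets preserve regularity. Hence all observables are regular.

The integral of (10) with $\lambda'=\lambda+\delta$ is at most $C\delta$. The integral in the lemma is therefore at most $2\varepsilon^2+Cp\delta$. ∎

### C. Replica symmetry

Apply Lemma 2 to $F-\langle F\rangle$, with $\mathcal Y=\mathcal Y_\lambda$ and $J=KN$. Take for $\hat S_i$ the normalized increments of $tS+B_t$ over the $m$ equal subintervals of $[\lambda,\lambda+\delta]$. Then $\mathcal Y'\subset\mathcal Y_{\lambda+\delta}$, and

$$\theta_K(F-\langle F\rangle\mid\mathcal Y_\lambda)^2\le\big\|\mathbb E[F\mid\mathcal Y_{\lambda+\delta}]-\langle F\rangle\big\|^2+C_\delta\sqrt{K/N}.$$

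The replicas are independent given $\mathcal Y_\lambda$, and each has the same joint law with the data as $S$. Rescale the observables to be contractions and insert this bound in (8). Integrate the square over $\lambda$. Then let $N\to\infty$, next $\delta\to0$ using Lemma 3, and finally $K\to\infty$. This proves our main result.

**Theorem 2 (Replicas are free over the data).** *Consider any sequence of priors with $\|S\|_{\rm op}\le L$, and any additional data. Let $F_1,\dots,F_k$ be observables and let $a_j\ne a_{j+1}$ for all $j$. Put*

$$w=\big(F_1^{a_1}-\langle F_1\rangle\big)\cdots\big(F_k^{a_k}-\langle F_k\rangle\big).$$

*Then, for every $\Lambda<\infty$,*

$$\lim_{N\to\infty}\int_0^\Lambda\Big(\|\langle w\rangle\|^2+\mathbb E\big\langle|\operatorname{tr}w|^2\big\rangle\Big)d\lambda=0 .$$

Any product of observables of several replicas is a centred alternating product plus products with fewer factors. By induction, its normalized trace is asymptotically a function of the data, given by an expression that does not depend on the prior. For example, with $\bar S=\langle S\rangle$, and up to errors that vanish in $L^2(d\lambda\,d\mathbb P)$,

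$$\operatorname{tr}S^1S^2S^3=\operatorname{tr}\bar S^3,\qquad\operatorname{tr}(S^1S^2)^2=2\operatorname{tr}\big(\bar S\langle S\bar SS\rangle\big)-\operatorname{tr}\bar S^4 .$$

In view of (2), the singular value distribution of the overlap concentrates under the posterior for most $\lambda$, as anticipated in [1].

*Remark 3:* The theorem also applies to the factors themselves, at the price of a weak side channel. Let $\mathcal Y_0$ be the data of a dictionary learning problem, symmetric or not, with any output channel. Let $S$ be the symmetric dilation of the stacked factors divided by $\sqrt N$, assumed bounded. The side channel (1) with $\lambda\le\Lambda$ changes the mutual information by $O(\Lambda N^2)$, and $\Lambda$ may be arbitrarily small. This is a linear-rank counterpart of the results of [2, 3].

## IV. THE SPECTRUM OF THE OVERLAP

### A. The model

We now fix $\lambda>0$ and drop the additional data. We assume that $\|S\|_{\rm op}\le L$, and that the spectral distribution of $S$ converges in probability to a deterministic law $\rho_S$.

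Let $\tilde S=OSO^\top$, with $O$ an independent Haar orthogonal matrix. We assume that, for some $\lambda_1>\lambda$,

$$I(\tilde S;\sqrt{\lambda_1}\tilde S+Z)-I(S;\sqrt{\lambda_1}S+Z)=o(N^2). \tag{U}$$

Rotationally invariant priors satisfy (U) for every $\lambda_1$. For factors with i.i.d. entries, (U) describes the denoising phase conjectured in [10]. We do not prove that conjecture here.

The pair $(S,Y)$ converges in noncommutative distribution to $(s,y)$, where $y=\sqrt\lambda s+z$ and $z$ is a standard semicircular element free from $s$ [12, Sec. 5.4]. Let $\tau$ be the trace, and $E_y$ the conditional expectation onto the functions of $y$. The law $\rho_Y$ of $y$ has a density, and its Cauchy transform $G$ extends continuously to the real axis [13].

Write $h[t,t']=(h(t)-h(t'))/(t-t')$, and $h[t_0,\dots,t_m]$ for higher divided differences. Semicircular integration by parts [11] states that $\tau(wz)=\tau\otimes\tau(\partial w)$ for polynomials $w$. Here $\partial$ is the derivation with $\partial z=1\otimes1$ and $\partial s=0$. Define $\xi$ by $E_ys=\xi(y)$. Taking $w=h(y)$ gives

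$$\iint h[t,t']\,d\rho_Y(t)\,d\rho_Y(t')=\int h(t)\big(t-\sqrt\lambda\,\xi(t)\big)d\rho_Y(t), \tag{11}$$

first for polynomials and then for all smooth $h$. Hence $\xi(t)=(t-2\operatorname{Re}G(t))/\sqrt\lambda$, which is the shrinkage function of [8].

Let $\check Y$ be $Y$ with its eigenvalues clipped to $[-L',L']$, where $L'=\sqrt\lambda L+3$. Then $\check Y=Y$ with probability tending to one.

### B. The joint limit of the replicas

**Lemma 4.** *Let the prior be rotationally invariant. Let $F=p(S,\check Y)$ for a real noncommutative polynomial $p$. If $I(S;W\mid Y)=o(N^2)$, then*

$$\limsup_N\|\mathbb E[F\mid Y,W]\|\le\|E_y\,p(s,y)\|_{L^2(\rho_Y)} .$$

*Proof.* Fix $\eta>0$ and divide $[-L',L']$ into $q$ equal intervals. Call an interval heavy if its $\rho_Y$-mass is at least $\eta/q$. The other intervals have total mass at most $\eta$. We work on the event that every heavy interval contains at least $\eta N/(2q)$ eigenvalues of $Y$. This event depends only on $Y$, and its complement contributes $o(1)$.

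Let $P_i$ be the spectral projections of $Y$ on the heavy intervals $J_i$, and let $P_0=1-\sum_iP_i$. Let $V$ act as the identity on the range of $P_0$, and as an independent Haar rotation on the range of each $P_i$. Then

$$\mathcal EA:=\mathbb E_V[VAV^\top]=P_0AP_0+\sum_i\frac{\operatorname{Tr}P_iA}{\operatorname{Tr}P_i}P_i .$$

Let $\mu$ be the posterior, and $\bar\mu$ the law of $VSV^\top$ for $S\sim\mu$. By invariance of the prior,

$$\frac{d\bar\mu}{d\mu}(S)=\mathbb E_V\exp\Big(\frac{N\sqrt\lambda}2\operatorname{Tr}\big[(VSV^\top-S)Y\big]\Big).$$

Jensen's inequality gives $D(\mu\|\bar\mu)\le\frac12N^2\sqrt\lambda\,\langle\operatorname{tr}S(Y-\mathcal EY)\rangle$. The expectation of this trace converges to

$$\sum_i\int_{J_i}\xi(t)(t-\bar t_i)\,d\rho_Y(t)\le\frac{C\omega_q}q .$$

Here $\bar t_i$ is the conditional mean of $\rho_Y$ on $J_i$, and $\omega_q$ is the largest oscillation of $\xi$ on one interval. Since $\xi$ is continuous, $\omega_q\to0$. For $\nu={\rm Law}(S\mid Y,W)$ we obtain

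$$\mathbb ED(\nu\|\bar\mu)=I(S;W\mid Y)+\mathbb ED(\mu\|\bar\mu)\le N^2\big(C\omega_q/q+o(1)\big).$$

Put $F^{\rm av}=\mathbb E_V\,p(VSV^\top,\check Y)$, which is constant on the orbits of $V$. The map $V\mapsto p(VSV^\top,\check Y)$ is $C$-Lipschitz for the Frobenius norm. The group $SO(n)$ has log-Sobolev constant $O(1/n)$, and this inequality tensorizes [14, Ch. 5]. Under $\bar\mu$, the matrix $F-F^{\rm av}$ therefore satisfies the hypothesis of (3) with $\sigma^2=Cq/(\eta N)$. Hence

$$\|\mathbb E[F-F^{\rm av}\mid Y,W]\|^2\le C\omega_q/\eta+o(1).$$

Since $\|V\check YV^\top-\check Y\|_{\rm op}\le C/q$, we also have $\|F^{\rm av}-\mathcal EF\|_{\rm op}\le C/q$. Finally,

$$\limsup_N\|\mathcal EF\|^2\le C\eta+\sum_i\frac{\tau\big(1_{J_i}(y)\,p\big)^2}{\rho_Y(J_i)}\le C\eta+\|E_yp\|_{L^2(\rho_Y)}^2 .$$

Let $q\to\infty$, and then $\eta\to0$. ∎

We now replace invariance by (U). Let $I(S;W\mid Y)\le KN$, with $O$ independent of $(S,Y,W)$. Put $\tilde Y=OYO^\top$ and $\tilde F=OFO^\top$. Then

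$$\|\mathbb E[F\mid Y,W]\|=\|\mathbb E[\tilde F\mid\tilde Y,(O,W)]\| .$$

Apply Lemma 2 to the invariant signal $\tilde S$, with side information $(O,W)$ and $\delta=\lambda_1-\lambda$. We have

$$I(O,W;\mathcal Y'\mid\tilde Y)\le I(O;\mathcal Y')+KN .$$

The term $I(O;\mathcal Y')=I(\tilde S;\mathcal Y')-I(\tilde S;\mathcal Y'\mid O)$ is the left side of (U). So we may take $J=o(N^2)$, and Lemma 4 applies to $\tilde S$ and $W'$. We conclude that, for every $K$,

$$\limsup_N\theta_K\big(p(S,\check Y)\mid Y\big)\le\|E_yp\|_{L^2(\rho_Y)}. \tag{12}$$

Let $s_1,s_2,\dots$ be free over the functions of $y$, with each pair $(s_a,y)$ distributed as $(s,y)$. We show by induction on $k$ that

$$\operatorname{tr}\prod_{j\le k}p_j(S^{a_j},\check Y)\longrightarrow\tau\Big(\prod_{j\le k}p_j(s_{a_j},y)\Big)\quad\text{in }L^2 .$$

The case $k=1$ is the convergence of $(S,Y)$. For $k\ge2$ we may assume $a_j\ne a_{j+1}$. Choose polynomials $\phi_j(y)$ within $\varepsilon$ of $E_yp_j$ in $L^2(\rho_Y)$, and bounded on $[-L',L']$ uniformly in $\varepsilon$.

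The difference $\prod p_j-\prod(p_j-\phi_j)$ is covered by the induction hypothesis. The product $\prod(p_j-\phi_j)$ has trace $O(\varepsilon)$ in the limit algebra, by freeness. For the matrices, its trace has $L^2$ norm at most $C\varepsilon+o(1)$, by (12) and Theorem 1 with $K$ large. Letting $\varepsilon\to0$ completes the induction.

**Theorem 3 (Limit of the replicas).** *Assume that $\|S\|_{\rm op}\le L$, that the spectrum of $S$ converges in probability to $\rho_S$, and that (U) holds. For every $r$, the family $(Y,S^1,\dots,S^r)$ converges in noncommutative distribution, in probability, to $(y,s_1,\dots,s_r)$.*

*In particular, let $S=XX^\top/N$. The nonzero eigenvalues of $S^1S^2$ are the nonzero squared singular values of $Q^{12}$. The spectral distribution of $S^1S^2$ converges in probability to the law $\nu_Q$ of $s_1^{1/2}s_2s_1^{1/2}$.*

### C. Free cumulants from the shrinkage function

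Assume now that $\xi$ agrees on the support of $\rho_Y$ with a $C^\infty$ function, which we also call $\xi$. Define

$$\kappa_m(f_1,\dots,f_{m-1})(t)=\lambda^{-\frac{m-1}2}\int\xi[t,t_1,\dots,t_{m-1}]\prod_{i<m}f_i(t_i)\,d\rho_Y(t_i), \tag{13}$$

so that $\kappa_1=\xi$. We show that these are the free cumulants of $s$ with respect to $E_y$.

Consider a word $w=f_0sf_1\cdots sf_n$, where the $f_i$ are polynomials in $y$. To a noncrossing partition $\pi\in NC(n)$ of its letters $s$, associate a smooth function $h_\pi$ by the usual nesting rule. That is, replace a block of consecutive letters $sg_1s\cdots g_{m-1}s$ by $\kappa_m(g_1,\dots,g_{m-1})$, multiply the result into its neighbours, and repeat. We claim that

$$\tau(w)=\sum_{\pi\in NC(n)}\int h_\pi\,d\rho_Y. \tag{14}$$

Since $f_0$ is arbitrary, (14) gives $E_yw=\sum_\pi h_\pi$. This extends to bounded $f_i$ by approximation, and it is the relation that defines the cumulants [11].

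The claim is trivial for $n=0$. Assume it for words with at most $n$ letters. Both sides of (14) are unchanged when the last coefficient is moved to the front, so it suffices to treat $ws$.

Each $h_\pi$ is an ordered product of two kinds of factors. These are the coefficients $f_i$ that lie under no block, and one function $k_b$ for each outermost block $b$. Leibniz's rule writes $h_\pi[t,t']$ as a sum over these factors. In each term, one factor is replaced by its divided difference, those on its left are evaluated at $t$, and those on its right at $t'$. Integrate over $t,t'$ and sum over $\pi$.

- The terms in which some $f_i$ is replaced add up to $\tau\otimes\tau(\partial w)=\tau(wz)$, by the induction hypothesis.
- The term in which $k_b$ is replaced equals $\sqrt\lambda\int h_{\pi'}d\rho_Y$, where $\pi'\in NC(n+1)$ joins the new letter to $b$. Indeed, a divided difference in $t$ adds one node to the kernel in (13).

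By (11), the same total equals

$$\tau(wy)-\sqrt\lambda\sum_\pi\int h_\pi\,\xi\,d\rho_Y .$$

The last sum is the contribution of those $\pi'$ in which the new letter is a singleton. Every $\pi'\in NC(n+1)$ arises exactly once in one of these two ways. Hence

$$\sqrt\lambda\sum_{\pi'}\int h_{\pi'}\,d\rho_Y=\tau(wy)-\tau(wz)=\sqrt\lambda\,\tau(ws),$$

which proves (14).

We can now sum the moments of $s_1s_2$. Put $R(f)=\sum_{m\ge1}\kappa_m(f,\dots,f)$, and introduce the formal series

$$\Phi=\sum_{k\ge0}u^kE_y(s_1s_2)^k,\qquad\Psi=\sum_{k\ge0}u^{k+1}E_y\big[s_2(s_1s_2)^k\big].$$

Both are unchanged when $s_1$ and $s_2$ are exchanged. By freeness, mixed cumulants of $s_1$ and $s_2$ vanish. Decompose each word according to the block of its first letter. The gaps of that block are alternating words of odd length. The remainder after the block has odd length in $\Phi$ and even length in $\Psi$. Thus

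$$\Phi=1+R(\Psi)\Psi,\qquad\Psi=uR(\Psi)\Phi .$$

Setting $g_u=R(\Psi)$ gives the following.

**Theorem 4 (Law of the overlap).** *Under the assumptions of Theorem 3, suppose that $\xi$ agrees with a $C^\infty$ function on the support of $\rho_Y$. Then the free cumulants of $s$ over $y$ are given by (13). If $S=XX^\top/N$, the compactly supported law $\nu_Q$ is determined by the identities*

$$\int\frac{d\nu_Q(x)}{1-ux}=\int\frac{d\rho_Y(t)}{1-u\,g_u(t)^2},\qquad g_u=R\Big(\frac{u\,g_u}{1-u\,g_u^2}\Big)$$

*between formal power series in $u$. The second identity determines $g_u$ recursively, starting from $g_0=\xi$.*

The first two moments are

$$\int x\,d\nu_Q=\int\xi^2d\rho_Y,$$

$$\int x^2d\nu_Q=\int\xi^4d\rho_Y+\frac2{\sqrt\lambda}\iint\xi(t)\xi(t')\,\xi[t,t']\,d\rho_Y(t)\,d\rho_Y(t').$$

### D. A check against the Wigner signal

Let $S$ be GOE. Then $\xi(t)=\sqrt\lambda\,t/(1+\lambda)$. Formula (13) gives $\kappa_2(f)=(1+\lambda)^{-1}\int f\,d\rho_Y$, and $\kappa_m=0$ for $m\ge3$. So $s_a=\xi(y)+z_a/\sqrt{1+\lambda}$, where the $z_a$ are standard semicircular and $y,z_1,z_2,\dots$ are free. This agrees with the exact Gaussian posterior.

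### E. The Ginibre factor

Let $X$ have i.i.d. standard Gaussian entries, the case singled out in [1]. Theorem 3 applies for every $\lambda>0$, by the truncation described in Section III A. The Cauchy transform solves $\beta(G(t))=t$, where

$$\beta(g)=\frac1g+g+\frac{\alpha\sqrt\lambda}{1-\sqrt\lambda\,g}.$$

This is a cubic equation whose roots add up to $t+\lambda^{-1/2}$. On the support of $\rho_Y$, two of the roots are $G(t)$ and $\overline{G(t)}$. The third is therefore $(1+\lambda\xi(t))/\sqrt\lambda$, which gives

$$\sqrt\lambda\,t=1+\lambda\xi+\frac\lambda{1+\lambda\xi}-\frac\alpha\xi .$$

The third root is simple, and hence locally analytic in $t$, unless all three roots coincide. A triple root requires $\beta'=\beta''=0$. The equation $\beta''=0$ gives $1/g=\sqrt\lambda(1-\alpha^{1/3})$, and then $\beta'=1-\lambda(1-\alpha^{1/3})^3$. So Theorem 4 applies whenever $\lambda(1-\alpha^{1/3})^3\ne1$.

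## V. THE SPECTRAL REPLICA FORMULA

Let $i_N(\lambda)=I(S;Y)/N^2$. In our normalization, the prediction of [1, Sec. V] for real matrices, taken before its saddle-point evaluation, is

$$i_N^{\rm SR}(\lambda)=\frac\lambda4\,\mathbb E\operatorname{tr}S^2-\frac1{2N^2}\ln\mathbb E\exp\Big(\frac\lambda2N^2\operatorname{tr}SS'\Big),$$

where $S,S'$ are independent samples from the prior. In this section we assume only that $\operatorname{tr}S^2$ converges in $L^1$ to a constant $\gamma$.

Let $\mathcal T$ be the event $|\operatorname{tr}S^2-\gamma|\le\varepsilon$, and let $\mathbb E_{\mathcal T}$ refer to the prior conditioned on $\mathcal T$. Restricting both samples to $\mathcal T$ gives

$$i^{\rm SR}_N(\lambda)\le-\frac1{2N^2}\ln\mathbb E_{\mathcal T}\exp\Big(-\frac\lambda4N^2\operatorname{tr}(S-S')^2\Big)+\frac{\lambda\varepsilon}4+o(1).$$

For any prior, Jensen's inequality yields the classical cutoff-rate bound [16]:

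$$e^{-I(S;Y)}\le\int\Big(\mathbb E_S\sqrt{p(Y\mid S)}\Big)^2dY=\mathbb E\exp\Big(-\frac\lambda{16}N^2\operatorname{tr}(S-S')^2\Big).$$

Use this for the conditioned prior at signal-to-noise ratio $4\lambda$. Its mutual information is at most $N^2i_N(4\lambda)/\mathbb P(\mathcal T)$, and $i_N(4\lambda)$ is bounded. Letting $\varepsilon\to0$, we find

$$i_N^{\rm SR}(\lambda)\le\tfrac12i_N(4\lambda)+o(1). \tag{15}$$

The I-MMSE relation [15], with the estimator $Y/\sqrt\lambda$, gives $i_N'(\lambda)\le(1+1/N)/(4\lambda)$. Hence

$$i_N(4\lambda)\le i_N(\lambda)+\tfrac12\ln2+o(1). \tag{16}$$

Suppose that $i_N-i_N^{\rm SR}\to0$ for all large $\lambda$, and put $j=\limsup_Ni_N$. By (15), $j(4\lambda)\ge2j(\lambda)$ for large $\lambda$. By (16), $j$ grows at most logarithmically. Since $j$ is nonnegative and nondecreasing, it vanishes identically.

**Theorem 5 (The spectral replica formula is not exact).** *If $\operatorname{tr}S^2$ converges in $L^1$ to a constant, then for every $\lambda>0$,*

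$$i_N^{\rm SR}(\lambda)\le\tfrac12\,i_N(\lambda)+\tfrac14\ln2+o(1).$$

*If in addition $i_N^{\rm SR}(\lambda)-i_N(\lambda)\to0$ for all sufficiently large $\lambda$, then $I(S;Y)=o(N^2)$ for every $\lambda$.*

The one case in which the formula was checked in [1] has $S$ equal to the identity, so its mutual information is zero.

## VI. RELATION TO EARLIER WORK, CONCLUSION AND OPEN PROBLEMS

The singular value distribution of the overlap was proposed as an order parameter by Barbier and Macris [1]. Their formula remained hard to evaluate, as noted in [10]. Under the stated assumptions, Theorems 2–4 confirm that this order parameter concentrates and compute it. Theorem 5 rules out their decoupling over pairs as an exact method. It does not affect their formula for rotationally invariant denoising, which was proved in [7].

The known mechanisms for asymptotic freeness use specific structure. Examples are unitary invariance [17], Gaussian entries with a variance profile [18], permutation invariance [19], and Gaussian models with small covariance [20]. Theorem 1 uses only an information-theoretic property of each factor, at the optimal scale. This is what allows it to be checked for an arbitrary posterior.

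The block rotations in Lemma 4 are in the spirit of [21, 22]. Convergence of conditional expectations for convex matrix models is proved in [23], and the function $E_ys$ is studied within free probability in [24]. Describing structured matrices by position-dependent free cumulants is close to the viewpoint of [25]. We have not found formula (13) in the literature.

The proof of Lemma 1 combines several classical ideas. Revealing a random number of observations goes back to the pinning lemma [26]. Step 1 is a form of Maxwell's characterization of the Gaussian law. Step 2 and the use of de Bruijn's identity follow the proof of the entropic central limit theorem by Brown and Barron [27]. Related Gaussian approximations appear in [28, 29]. Fact (b) of Section II C is the rectangle property of communication protocols.

Several questions remain open. We do not know whether the exceptional values of $\lambda$ in Theorem 2 can be removed. When (U) fails, Theorem 2 reduces the joint law of the replicas to one-replica averages, but we do not compute these averages. Our results concern bulk spectra, and say nothing about outlying singular values of the overlap. Finally, it would be valuable to turn freeness over the data into a working replica or cavity ansatz for quenched multi-matrix models.
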